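\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\I}{\mathrm{I}}
\newcommand{\res}{\lambda_{\mathrm{res}}}
\newcommand{\hh}[1]{\hat{\hat{#1}}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Sharp bounds for the residual zone\\ in the comparison of two populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies residual spikes, the isolated eigenvalues that remain when two filtered estimates of one large spiked covariance matrix are compared. The test of Mari\'etan and Morgenthaler is calibrated on very large perturbations, which are suspected to be the worst case. There, the location of the residual spikes depends only on the second moment of the noise.

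We show that the worst case is governed by the norm of the noise. Consider independent rotation invariant noise matrices with mean eigenvalue one and limiting norms $b_X,b_Y$, and fixed perturbations of finite order. The upper end $\lambda^*$ of the residual zone satisfies
\[
\sqrt{b_Xb_Y}\le(1+q^2)\,e^{2q\arctan(1/q)},\qquad q=\frac{\lambda^*-1}{2\sqrt{\lambda^*}}.
\]
For each $\lambda^*>1$ we construct the only noise law that gives equality. It follows that the test has asymptotic size one once $\sqrt{b_Xb_Y}$ exceeds an explicit and best possible function of the second moment.

For noise with a continuous positive density on an interval ending at its norm $b$, we also find a sharp bound for all estimators of a perturbation of order one. In particular, their worst relative condition number exceeds $2b/e-1$.
\end{abstract}

\section{Introduction}

Random matrix theory describes in detail what happens to a few large eigenvalues of a covariance matrix when it is estimated in high dimension. For noise that is invariant by rotation, \citet{BGN} express the limits of the sample eigenvalues and eigenvectors through the spectrum of the noise. The bias of a detectable eigenvalue can be removed, but its eigenvector remains inconsistent. Two independent estimates of the same matrix therefore disagree.

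\citet{MM1,MM3} measure this disagreement by the \emph{residual spikes} and build a test of equality on them. The noise may have any bounded spectrum, which allows for dependent observations. Their limit theorems concern perturbations $\theta\gg\sqrt m$, where $m$ is the dimension. The resulting critical values are used for all perturbations, because $\theta=\infty$ is suspected to be the worst case. \citet[Section 2.2.2]{MM1} note that the residual spike need not increase with $\theta$ and propose to check this on the data. We know of no result that says how far the noise can move from the Marcenko--Pastur law before the calibration must fail.

This paper gives such a result. We bound the worst residual spike from below and from above by functions of the norms of the noise alone, and both bounds are attained. The extremal noise for the lower bound has the property that every detectable perturbation leaves the same residual spike. The bound leaves little room. For weak noise with a common spectrum, the test can keep its level only if the largest noise eigenvalue is within about $\pi/\sqrt2\approx2.22$ standard deviations of the mean eigenvalue. Independent Gaussian data already have $2$.

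We then ask whether a different estimator could escape this dependence on the norm. For Wishart noise, optimal shrinkers were found by \citet{DGJ} and, for the condition number loss among equivariant procedures, by \citet{DG}. For perturbations of order one, we obtain the minimax condition number over all estimators and for every noise with a continuous positive density on an interval and no upper outliers. We then identify the most favourable such noise of a given norm.

The bounds rest on a sum rule: the eigenvector error, integrated over $\log\theta$, equals the logarithm of the norm of the noise. This is an integrated Hellmann--Feynman formula, close in spirit to spectral averaging \citep{SW} and to the area identities of \citet{GSV}. Our contribution is the solution of the extremal problems to which it leads. The construction of the extremal laws by inverting a conformal map borrows from \citet{BV} and \citet{Biane}.

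Section \ref{sec:stat} introduces the statistic and states the main results. Section \ref{sec:app} treats time series. All proofs are in Appendix \ref{app}.

\section{Test statistic}\label{sec:stat}

We work under the null hypothesis, so that the two observed $m\times m$ matrices are
\[
\hat\Sigma_X=P^{1/2}W_XP^{1/2},\qquad \hat\Sigma_Y=P^{1/2}W_YP^{1/2},\qquad
P=\I_m+\sum_{l=1}^k(\theta_l-1)e_le_l^t .
\]
The order $k$ and the values $\theta_1\ge\dots\ge\theta_k>1$ stay fixed as $m\to\infty$. Ties are allowed.

\begin{Ass}\label{ass}
$W_X=O_X\Lambda_XO_X^t$ and $W_Y=O_Y\Lambda_YO_Y^t$, where $O_X,O_Y$ are independent Haar orthogonal matrices and $\Lambda_X,\Lambda_Y$ are deterministic nonnegative diagonal matrices of trace $m$. Their spectral distributions converge weakly to $\mu_X,\mu_Y$, and their norms converge to $b_X,b_Y<\infty$.
\end{Ass}

Random spectra are handled by conditioning. Any bounded sequence of spectra has a subsequence along which these limits exist, and $b_X$ may lie to the right of the support of $\mu_X$. We write $M_2$ for the average of the second moments of $\mu_X$ and $\mu_Y$. The subscripts $X,Y$ are dropped when one population is discussed.

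\begin{Def}[\citealp{MM3}]
Fix a working order $r\ge k$. Let $(\hat\lambda_i,\hat u_i)$ be the eigenpairs of $\hat\Sigma$ in decreasing order. The \textbf{filtered matrix} is
\[
\hh\Sigma=\I_m+\sum_{j=1}^r(\hh\theta_j-1)\hat u_j\hat u_j^t,\qquad
\frac1{\hh\theta_j-1}=\frac1{m-r}\sum_{i>r}\frac{\hat\lambda_i}{\hat\lambda_j-\hat\lambda_i},
\]
with $\hh\theta_j=1$ if $\hat\lambda_j=\hat\lambda_{r+1}$. The test uses the extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$ of $\hh\Sigma_X^{-1/2}\hh\Sigma_Y\hh\Sigma_X^{-1/2}$. We put $D=\max(\lambda_{\max},1/\lambda_{\min})$.
\end{Def}

The critical values of \citet{MM3} converge to $\lambda^+$ and $1/\lambda^+$, where
\[
\lambda^+=M_2+\sqrt{M_2^2-1}.
\]
We use nothing else about them. By the \textbf{residual spike test} we mean any test that rejects when $\lambda_{\max}>c_m^+$ or $\lambda_{\min}<c_m^-$, where $c_m^\pm\to(\lambda^+)^{\pm1}$ in probability.

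\begin{Def}
Let $T(z)=\int\frac{x}{z-x}\,d\mu(x)$ and $\theta_c=1+1/T(b+)$. For $\theta>\theta_c$, define $\rho(\theta)>b$ and $a(\theta)>0$ by
\[
T(\rho(\theta))=\frac1{\theta-1},\qquad a(\theta)=\frac{\theta\rho'(\theta)}{\rho(\theta)}.
\]
For $1\le\theta\le\theta_c$, set $\rho(\theta)=b$ and $a(\theta)=0$. We call $\theta$ \textbf{detectable} if $\theta>\bar\theta_c=\max(\theta_{c,X},\theta_{c,Y})$. Let $\phi(x)=(x-1)^2/x$, which increases on $[1,\infty)$. The \textbf{residual curve} $\res\ge1$ and its supremum are given by
\begin{equation}\label{eq:res}
\phi(\res(\theta))=\phi(\theta)\bigl(1-a_X(\theta)a_Y(\theta)\bigr),\qquad
\lambda^*=\sup_{\theta\ge1}\res(\theta).
\end{equation}
\end{Def}

For $\theta>\theta_c$, the numbers $\rho(\theta)$ and $a(\theta)$ are the limiting sample eigenvalue and squared overlap of \citet{BGN}.

\subsection{The residual zone}

The first statement identifies $[1/\lambda^*,\lambda^*]$ as the residual zone. For a detectable perturbation of order one, the curve \eqref{eq:res} is equation (2.5) of \citet{MM1}.

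\begin{Prop}\label{prop:zone}
Suppose Assumption \ref{ass} holds and fix $1\le k\le r$.
\begin{enumerate}
\item For every $P$,
\[
D\le\max\{\res(\bar\theta_c),\res(\theta_1),\dots,\res(\theta_k)\}+o_p(1)\le\lambda^*+o_p(1).
\]
If $\theta_l$ is detectable, then $\lambda_{\max}\ge\res(\theta_l)-o_p(1)$.
\item For every $\epsilon>0$, some $P$ of order $k$ has $\liminf_m\Pr(D>\lambda^*-\epsilon)\ge1-\epsilon$.
\item $\res(\theta)\to\lambda^+$ as $\theta\to\infty$.
\end{enumerate}
\end{Prop}

To first order, the worst case hypothesis thus says that $\lambda^*=\lambda^+$. Our main theorem locates $\lambda^*$. Define the increasing continuous function
\begin{equation}\label{eq:B}
B(\ell)=(1+q^2)\exp\Bigl(2q\arctan\frac1q\Bigr),\qquad q=\frac{\ell-1}{2\sqrt\ell},\qquad B(1)=1 .
\end{equation}
It satisfies $B(\ell)-1\sim\frac\pi2(\ell-1)$ as $\ell\downarrow1$ and $B(\ell)\sim e^2\ell/4$ as $\ell\to\infty$. For $\theta\ge\ell$, let
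\[
s_\ell(\theta)=\sqrt{1-\phi(\ell)/\phi(\theta)} .
\]

\begin{Th}\label{th:main}\
\begin{enumerate}
\item Under Assumption \ref{ass}, with $\bar b=(b_X+b_Y)/2$,
\begin{equation}\label{eq:main}
B^{-1}\bigl(\sqrt{b_Xb_Y}\bigr)\ \le\ \lambda^*\ \le\ \bar b+\sqrt{\bar b^2-1}.
\end{equation}
\item For $\ell>1$ and $0<t\le1$ there is a probability measure $\mu_{\ell,t}$ with mean $1$ and variance $t\phi(\ell)/2$ that has the following properties. It has a density, which is continuous and positive on an interval $(b^-,b)$ and zero elsewhere, with $b^->0$ and $b=\ell^{1-t}B(\ell)^t$. Moreover, $\theta_c=\ell$ and
\[
a(\theta)=1-t+t\,s_\ell(\theta)\qquad(\theta>\ell).
\]
\item The lower bound in \eqref{eq:main} is attained with $\lambda^*=\ell>1$ if and only if $\mu_X=\mu_Y=\mu_{\ell,1}$ and $b_X=b_Y=B(\ell)$. In that case $\res(\theta)=\min(\theta,\ell)$. The upper bound is attained when each population has $\mu=(1-1/b)\delta_0+(1/b)\delta_b$.
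\end{enumerate}
\end{Th}

For a common large norm $b$, the zone therefore ends between $(4/e^2+o(1))b$ and $2b$, however small the variance of the noise may be.

\begin{Cor}\label{cor}
Suppose Assumption \ref{ass} holds with $v=M_2-1>0$, fix $1\le k\le r$, and let
\[
b^*(v)=B(\lambda^+)=\Bigl(1+\frac v2\Bigr)\exp\Bigl(\sqrt{2v}\,\arctan\sqrt{2/v}\Bigr).
\]
\begin{enumerate}
\item If $\sqrt{b_Xb_Y}>b^*(v)$, the residual spike test has $\sup_P\liminf_m\Pr(\text{reject})=1$. If also $\int(b-x)^{-2}d\mu(x)=\infty$ in both populations, as for square root edges without outliers, then $\Pr(\text{reject})\to1$ for some detectable $P$.
\item The constant cannot be lowered. For all $v,\epsilon>0$ there is a noise with $\mu_X=\mu_Y$ of variance $v$ and $b_X=b_Y>b^*(v)-\epsilon$ such that $\Pr(\text{reject})\to0$ for every fixed $P$.
\end{enumerate}
\end{Cor}

\paragraph{Special case.}
As $v\to0$ we have $b^*(v)=1+\frac{\pi}{\sqrt2}\sqrt v+O(v)$, whereas the Marcenko--Pastur law of variance $v$ ends at $1+2\sqrt v+v$. Some values are
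\[
\begin{array}{l|ccccc}
v&0.01&0.1&1&2&10\\\hline
\text{Marcenko--Pastur edge}&1.21&1.73&4.00&5.83&17.3\\
b^*(v)&1.24&1.92&5.79&9.62&39.3
\end{array}
\]
(Proofs in Appendices \ref{app:zone} to \ref{app:main}.)

\subsection{Discussion: other estimators}

The dependence on $b$ might be a defect of this particular filter. To examine this, take one population with $P=\I_m+(\theta-1)uu^t$ and an unknown unit vector $u$. An estimator is any positive definite matrix $F$ computed from $\hat\Sigma$, possibly with randomization. Its loss is $\cond(F^{-1}P)$, the ratio of the largest to the smallest eigenvalue of $F^{-1}P$. Define $\kappa(\theta)\ge1$ and $\kappa^*$ by
\[
\phi(\kappa(\theta))=\phi(\theta)\bigl(1-(2a(\theta)-1)_+^2\bigr),\qquad\kappa^*=\sup_{\theta\ge1}\kappa(\theta).
\]

\begin{Th}\label{th:est}
Suppose $W$ is as in Assumption \ref{ass}, with limiting norm $b$. Suppose $\mu$ has a density that is continuous and positive on an interval $(b^-,b)$ and zero elsewhere.
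\begin{enumerate}
\item If $\kappa<\kappa^*$, there is $\theta>1$ such that, for $u$ uniform on the sphere, every sequence of estimators has $\Pr(\cond(F^{-1}P)\le\kappa)\to0$. This holds even if $\theta$ and $\Lambda$ are known.
\item If $\kappa>\kappa^*$, an estimator that depends only on $\hat\Sigma$, $\mu$ and $\kappa$ has $\Pr(\cond(F^{-1}P)\le\kappa)\to1$ for every fixed $\theta>1$ and all $u$.
\item We have $\phi(\kappa^*)\le4(b-1)$ and
\[
\kappa^*B(\kappa^*)\ge b^2 .
\]
Equality holds in the latter exactly for the laws $\mu_{\ell,1/2}$, and then $\kappa^*=\ell$. In particular, $\kappa^*>2b/e-1$.
\end{enumerate}
\end{Th}

Our proof needs the connected support. When the spectrum has gaps, an interior eigenvector can be more informative than the leading one \citep{Nad}.

\begin{Rem}\label{rem}
Let both populations satisfy the hypothesis of Theorem \ref{th:est}, and let $k=1$ and $\theta\notin\{\theta_{c,X},\theta_{c,Y}\}$. Replace the filter by any map with $F(OSO^t)=OF(S)O^t$ for orthogonal $O$ whose ordered eigenvalues are uniformly within $o_p(1)$ of those of $P$. Then $D\ge\res(\theta)-o_p(1)$ still holds. No equivariant and unbiased filter has a smaller residual zone.
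\end{Rem}

(Proofs in Appendix \ref{app:est}.)

\section{An application}\label{sec:app}

The test is intended for observations that depend on each other in time. Let the $m$ rows of $\mathbf X\in\mathbb R^{m\times n_X}$ be independent copies of a centred stationary Gaussian series. Its spectral density $f$ is continuous and positive, with $\langle f\rangle=1$, where $\langle\cdot\rangle$ denotes the average over $[0,2\pi]$. Let $W_X$ be $\mathbf X\mathbf X^t$ rescaled to have trace $m$, and let $m/n_X\to c_X\in(0,\infty)$. Define $W_Y$ in the same way from an independent $\mathbf Y$.

\subsection{Analysis}

The main simulations of \citet{MM3} use AR(1) series. For these the worst case hypothesis is true, but measurement noise can destroy it.

\begin{Prop}\label{prop:ts}
Let $c_X,c_Y\in(0,\infty)$ be arbitrary and fix $1\le k\le r$.
\begin{enumerate}
\item If both series are AR(1), then $\res(\theta)<\lambda^+$ for all $\theta$. Hence $\Pr(\text{reject})\to0$ for every fixed $P$.
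\item If both series have the same $f$ and $\langle f^3\rangle>\frac74\langle f^2\rangle^2$, then $\Pr(\text{reject})\to1$ for every fixed $P$ whose $\theta_1$ is large enough. An example is an AR(1) series with coefficient $\gamma$, $\gamma^2>2/3$, plus independent white noise of equal variance.
\end{enumerate}
\end{Prop}

(Proof in Appendix \ref{app:ts}.)

\subsection{Conclusion}

Our results concern fixed perturbations and first order limits, so they do not contradict the limit theorems of \citet{MM1,MM3} for $\theta\gg\sqrt m$. They show how far the calibration drawn from those theorems can be carried: it must fail once $\sqrt{b_Xb_Y}>b^*(M_2-1)$. Rejecting when $D>\lambda^*+\epsilon$ is conservative for every fixed $P$ of order at most $r$, and no constant threshold below $\lambda^*$ is. We have not determined the sharp analogue of Theorem \ref{th:est} for perturbations of higher order.

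\appendix
\section{Supplement}\label{app}

\subsection{Notation and sketch}

The eigenvalues of $W$ are $\lambda_1\ge\dots\ge\lambda_m$, and $x_+\le b$ is the right end of the support of $\mu$. The Cauchy transform of $\mu$ is $G(z)=(1+T(z))/z$. Random quantities converge in probability. We put
\[
w=\frac1{\theta-1},\qquad K(w)=\frac{\rho(\theta)}{\theta},\qquad h(\theta)=\phi(\theta)(1-a(\theta)).
\]
Near $w=0$, the function $1/K$ is the $S$-transform of $\mu$. Since $1/\phi(\theta)=\theta w^2=w(1+w)$, equation \eqref{eq:res} reads
\begin{equation}\label{eq:hh}
\phi(\res)=h_X+h_Y-w(1+w)h_Xh_Y .
\end{equation}
For $\theta>\theta_c$, differentiation gives
\begin{equation}\label{eq:a}
a(\theta)=\frac{\theta w^2}{-\rho T'(\rho)},\qquad h(\theta)=\frac{K'(w)}{K(w)} .
\end{equation}

The idea of the proof is as follows. The area under $1-a$ on the scale $\log\theta$ is $\log b$. A bound on the residual curve caps the height of $(1-a_X)+(1-a_Y)$ at every $\theta$, and so caps the area. Equality requires a noise whose overlap follows the cap exactly, and we must show that such a noise exists.

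\subsection{Prerequisite lemmas}

\begin{Lem}\label{lem:plane}
Let $P=\I_m+(\theta-1)uu^t$ and $F=\I_m+(\eta-1)\tilde u\tilde u^t$, with unit vectors $u,\tilde u$ and $\theta,\eta\ge1$. Put $a=\langle u,\tilde u\rangle^2$, $A=1+(\theta-1)a$ and $A'=1+(\theta-1)(1-a)$.
\begin{enumerate}
\item If $\eta=\theta$, the extreme eigenvalues of $F^{-1}P$ are $x^{\pm1}$, where $\phi(x)=\phi(\theta)(1-a)$.
\item If $\eta=\max(1,A/A')$, then $\phi(\cond(F^{-1}P))=\phi(\theta)(1-(2a-1)_+^2)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Both matrices are the identity on the orthogonal complement of a plane containing $u$ and $\tilde u$. In that plane, $y^tPy/y^tFy$ is at least $1$ for $y\perp\tilde u$ and at most $1$ for $y\perp u$. The extreme eigenvalues are therefore those of the plane. Their product is $\theta/\eta$ and their sum is $A/\eta+A'$.

For $\eta=\theta$ the sum is $2+\phi(\theta)(1-a)$, which proves part 1. If $a\le1/2$ in part 2, then $F=\I_m$. Otherwise the squared sum divided by the product is $4AA'/\theta=4+4a(1-a)\phi(\theta)$, and this ratio equals $4+\phi(\cond(F^{-1}P))$.
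\end{proof}

The next lemma is essentially due to \citet{BGN}. We include a proof because we allow outliers in the noise and need the whole spectral measure. Let $C=(\langle e_l,\hat u_j\rangle)_{l\le k,\,j\le r}$.

\begin{Lem}\label{lem:one}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item The measure $\sum_i\langle e_l,\hat u_i\rangle^2\delta_{\hat\lambda_i}$ converges weakly to a probability measure $\nu_{\theta_l}$, where
\begin{equation}\label{eq:nu}
\int\frac{d\nu_\theta(x)}{z-x}=\frac{G(z)}{1-(\theta-1)T(z)} .
\end{equation}
If $\theta>\theta_c$, the restriction of $\nu_\theta$ to $[x_+,\infty)$ is $a(\theta)\delta_{\rho(\theta)}$. In particular $a\le1$. If $\theta<\theta_c$, then $\nu_\theta([b,\infty))=0$.
\item We have $\hat\lambda_1\to\rho(\theta_1)$. If $j\le k$ and $\theta_j>\theta_c$, then $\hh\theta_j\to\theta_j$. For the other $j\le r$, we have $1\le\hh\theta_j\le\theta_c+o_p(1)$.
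\item Let $\theta>\theta_c$ and $J=\{l:\theta_l=\theta\}$. Then $C_{JJ}C_{JJ}^t\to a(\theta)\I$, and $C_{lj}\to0$ if exactly one of $l,j$ is in $J$. If $\theta_1<\theta_c$, the first column of $C$ tends to zero.
\end{enumerate}
\end{Lem}

\begin{proof}
1. Let $E=(e_1,\dots,e_k)$ and $\Theta=\diag(\theta_l)$. For fixed $z>b$, the matrix $G_m=E^t(z-W)^{-1}E$ has mean $(G(z)+o(1))\I_k$ and entries of variance $O(1/m)$. We have
\begin{equation}\label{eq:cong}
P^{-1/2}(z-\hat\Sigma)P^{-1/2}=(z-W)-zE(\I_k-\Theta^{-1})E^t .
\end{equation}
For large $z$, the Woodbury formula gives
\[
E^t(z-\hat\Sigma)^{-1}E=\Theta^{-1/2}\bigl(G_m^{-1}-z(\I_k-\Theta^{-1})\bigr)^{-1}\Theta^{-1/2}.
\]
The limit is diagonal with entries \eqref{eq:nu}. The supports are uniformly bounded, so the matrix measure $N_m=\sum_iE^t\hat u_i\hat u_i^tE\,\delta_{\hat\lambda_i}$ converges weakly to $\diag(\nu_{\theta_l})$.

On $(x_+,\infty)$ the function $T$ is strictly decreasing. There \eqref{eq:nu} is real and analytic, except for a simple pole where $T=w$. For $\theta>\theta_c$ the pole is at $\rho(\theta)$, with residue $a(\theta)$ by \eqref{eq:a}. In this case $T(x_++)>w$, so \eqref{eq:nu} stays bounded as $z\downarrow x_+$ and there is no atom at $x_+$. For $\theta<\theta_c$ we have $T(b+)<w$, so \eqref{eq:nu} is analytic and bounded on $(b,\infty)$.

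2. The matrix $\hat\Sigma$ has the spectrum of $W^{1/2}PW^{1/2}$, which gives
\begin{equation}\label{eq:inter}
\hat\lambda_{i+k}\le\lambda_i\le\hat\lambda_i .
\end{equation}
Let $z>b$ differ from all $\rho(\theta_l)$. By \eqref{eq:cong}, for large $m$ the number of $\hat\lambda_i>z$ is the number of eigenvalues above $1$ of $z(\I_k-\Theta^{-1})^{1/2}G_m(\I_k-\Theta^{-1})^{1/2}$. This number tends to $\#\{l:\rho(\theta_l)>z\}$.

Hence $\hat\lambda_j\to\rho(\theta_j)$ if $\theta_j>\theta_c$. The other $\hat\lambda_j$, $j\le r$, lie in $[x_+-o(1),b+o_p(1)]$, and $\hat\lambda_1\ge\lambda_1\to b$. By \eqref{eq:inter}, the average that defines $\hh\theta_j$ tends to $T(\rho(\theta_j))$ in the first case. In the second case it is at least $T(z)-o_p(1)$ for every $z>b$.

3. With probability tending to one, a small open interval $U$ around $\rho(\theta)$ contains exactly the $\hat\lambda_j$ with $j\in J$. Thus
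\[
C_{\cdot J}C_{\cdot J}^t=N_m(U)\to a(\theta)\diag(1_{l\in J}).
\]
For $l\in J$ and $j\notin J$, we have $C_{lj}^2\le\nu_\theta([x_+-\epsilon,\infty)\setminus U)+o_p(1)$, and this mass vanishes as $\epsilon\downarrow0$. The last claim follows in the same way from $\hat\lambda_1\to b$ and $\nu_{\theta_l}([b,\infty))=0$.
\end{proof}

\begin{Lem}[Sum rule]\label{lem:sum}
For every $\theta\ge1$,
\begin{equation}\label{eq:sum}
\log\frac{\rho(\theta)}\theta=\int_\theta^\infty(1-a(x))\frac{dx}x,
\quad\text{and in particular}\quad
\log b=\int_1^\infty(1-a(x))\frac{dx}x .
\end{equation}
Moreover:
\begin{enumerate}
\item The function $a$ determines $b$ and $\mu$.
\item $0\le h\le b-1$, and $h(\theta)$ tends to the variance of $\mu$ as $\theta\to\infty$.
\item Suppose $b=x_+$, $\theta_c>1$, and the restriction of $\rho$ to $(\theta_c,\infty)$ extends analytically to a neighbourhood of $\theta_c$. Then $a(\theta_c+)=0$.
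\end{enumerate}
\end{Lem}

\begin{proof}
Let $v$ be the variance of $\mu$. Inverting $T(z)=z^{-1}+(1+v)z^{-2}+\cdots$ shows that $K$ is analytic at $0$, with $K(w)=1+vw+O(w^2)$. Thus $\rho(\theta)/\theta\to1$ and $h\to v$. The function $\rho$ is continuous, and $a=d\log\rho/d\log\theta$ except possibly at $\theta_c$. This proves \eqref{eq:sum}. It follows that $a$ determines $\rho$, hence $b$ and $T$, hence $\mu$.

As $a\le1$, equation \eqref{eq:sum} gives $\rho\ge\theta$. For $\theta>\theta_c$,
\[
-\rho T'(\rho)=\int\frac{x}{\rho-x}\,\frac{\rho}{\rho-x}\,d\mu(x)\le\frac{w\rho}{\rho-b},
\]
so $a\ge\theta w(1-b/\rho)\ge(\theta-b)/(\theta-1)$. The same lower bound holds for $1<\theta\le\theta_c$, where $\theta\le\rho=b$. Therefore $h\le(b-1)(1-1/\theta)$.

If $a(\theta_c+)>0$ in part 3, the extension of $\rho$ has a real analytic inverse near $b$. Then $T$ extends analytically across $b$ with real values on the real axis. By Stieltjes inversion $\mu$ has no mass near $b$, which contradicts $b=x_+$.
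\end{proof}

\subsection{Proof of Proposition \ref{prop:zone}}\label{app:zone}

\paragraph{Decomposition.}
The filter is equivariant, and the law of $\hat\Sigma_Y$ is unchanged by an independent Haar rotation of the last $m-k$ coordinates. We may therefore assume that
\begin{equation}\label{eq:gram}
\bigl(\langle\hat u_{X,i},\hat u_{Y,j}\rangle\bigr)_{i,j\le r}=C_X^tC_Y+o_p(1).
\end{equation}
Both filtered matrices are the identity on the complement of these $2r$ vectors, which we place isometrically in $\mathbb R^{2r}$. By compactness and continuity of eigenvalues, it suffices to examine the limiting configurations allowed by \eqref{eq:gram} and Lemma \ref{lem:one}.

In such a configuration, let $J$ be the index set of a detectable value $\theta$. The vectors $\hat u_{X,j},\hat u_{Y,j}$ with $j\in J$ are orthogonal to all the others. Their block in \eqref{eq:gram} is $\sqrt{a_Xa_Y}$ times an orthogonal matrix. Since $\hh\theta_j=\theta$ on $J$, we can rotate one frame within its span without changing the filtered matrix. The block then splits into mutually orthogonal pairs with squared inner product $a_Xa_Y$. By Lemma \ref{lem:plane}, each pair gives the eigenvalues $\res(\theta)^{\pm1}$.

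On the complement of all these blocks, both matrices lie between $\I$ and $\bar\theta_c\I$. As $\res(\bar\theta_c)=\bar\theta_c$, part 1 follows. Part 3 follows from \eqref{eq:hh} and Lemma \ref{lem:sum}, because $\phi(\lambda^+)=2(M_2-1)$.

\paragraph{Perturbations near the threshold.}
We have $\res(\theta)=\theta$ on $[1,\bar\theta_c]$ and $D\ge1$. Part 2 therefore follows from part 1 unless $\lambda^*=\bar\theta_c>1$. In that case we may assume $\bar\theta_c=\theta_{c,Y}$, since $D$ is symmetric in $X$ and $Y$. We work with $Y$ and take all $\theta_l$ equal to some $\theta\in(1,\theta_c)$.

Put $p_i=(O^te_1)_i^2$. In law, $p_i=\xi_i^2/\sum_{j\le m}\xi_j^2$ with independent standard normal $\xi_j$. By the strong law of large numbers,
\[
L_m=\max_{j\le m}\frac{j/m}{p_1+\dots+p_j}
\]
is tight. Summation by parts gives $m^{-1}\sum d_i\le L_m\sum p_id_i$ whenever $d_1\ge\dots\ge d_m\ge0$.

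In the positive semidefinite order, $\hat\lambda_1-W\ge(\theta-1)W^{1/2}e_1e_1^tW^{1/2}$. Thus $\hat\lambda_1>\lambda_1$ almost surely, and the decreasing sequence $y_i=\lambda_i/(\hat\lambda_1-\lambda_i)$ satisfies $\sum p_iy_i\le1/(\theta-1)$. Since $\hat\lambda_1\to b$, for fixed $N$ both $m^{-1}\sum\min(y_i,N)$ and $\sum p_i\min(y_i,N)$ tend to
\[
T_N=\int\min\Bigl(\frac x{b-x},N\Bigr)d\mu(x).
\]
Using \eqref{eq:inter} and $d_i=(y_i-N)_+$, we obtain
\[
\frac1{\hh\theta_1-1}\le\frac1{m-r}\sum_iy_i\le T_N+L_m\Bigl(\frac1{\theta-1}-T_N\Bigr)+o_p(1).
\]
Now $T_N\uparrow1/(\theta_c-1)$, and the law of $L_m$ depends on neither $N$ nor $\theta$. For large $N$ and $\theta$ close to $\theta_c$, we get $\liminf_m\Pr(\hh\theta_1>\theta_c-\epsilon/2)\ge1-\epsilon$.

Finally, Lemma \ref{lem:one} and \eqref{eq:gram} give $\hat u_{Y,1}^t\hh\Sigma_X\hat u_{Y,1}\to1$. Hence $D\ge\hh\theta_{Y,1}-o_p(1)$. \qed

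\subsection{The extremal laws}

We prove part 2 of Theorem \ref{th:main}. Write $R=\phi(\ell)$ and $s=s_\ell$.

\paragraph{An integral representation.}
For complex $\theta\notin[1/\ell,\ell]$ we have $\phi(\theta)\notin[0,R]$. The principal square root thus makes $s$ analytic there, with $\re s>0$ and $s(0)=s(\infty)=1$. The Cauchy transform of the Marcenko--Pastur law of ratio one gives
\[
1-s(\theta)=\frac1\pi\int_0^R\sqrt{\frac{R-x}x}\,\frac{dx}{\phi(\theta)-x}.
\]
If $x=\phi(y)$ with $y>1$, then $y-1/y=\sqrt{x(x+4)}$ and
\[
\frac1{\theta(\phi(\theta)-x)}=\frac1{(\theta-y)(\theta-1/y)}=\frac1{y-1/y}\int_{1/y}^y\frac{d\tau}{(\theta-\tau)^2}.
\]
Consequently $(1-s(\theta))/\theta=-g'(\theta)$, where
\[
g(\theta)=\int_{1/\ell}^\ell\frac{\omega(\tau)\,d\tau}{\theta-\tau},\qquad
\omega(\tau)=\frac1\pi\int_{\phi(\tau)}^R\sqrt{\frac{R-x}{x+4}}\,\frac{dx}x .
\]
The function $\omega$ has integral $R/2$ and is bounded away from zero on compact subsets of $(1/\ell,\ell)$. Since $g'$ is bounded near $1/\ell$ and $\ell$, the function $g$ extends continuously to these two points.

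\paragraph{The value at $\ell$.}
Substitute $\theta=e^{2x}$ and $y=\cosh x$. With $q$ as in \eqref{eq:B} and $p=\sqrt{1+q^2}$, we have $s\,dx=\sqrt{y^2-p^2}\,dy/(y^2-1)$. The primitive that vanishes at $\theta=\ell$ is
\[
\operatorname{arcosh}\frac yp-q\arctan\frac{\sqrt{y^2-p^2}}{qy}=x-\log p-q\arctan\frac1q+o(1)\qquad(x\to\infty).
\]
Therefore
\begin{equation}\label{eq:logB}
\log\ell+g(\ell)=\log\ell+\int_\ell^\infty(1-s(\theta))\frac{d\theta}\theta=\log B(\ell).
\end{equation}

\paragraph{Inversion.}
Let $\psi(\theta)=\theta e^{tg(\theta)}$. Its derivative is $e^{tg}(1-t+ts)$. Hence $\psi$ maps $(-\infty,1/\ell]$ increasingly onto $(-\infty,b^-]$, and $[\ell,\infty)$ onto $[b,\infty)$. Here $0<b^-<1/\ell$, and $b=\ell^{1-t}B(\ell)^t>\ell$ by \eqref{eq:logB}.

On the upper half-plane $\mathbb C^+$, put $H(\theta)=\log\theta+tg(\theta)$. The map $\zeta\mapsto H(e^\zeta)$ has derivative $1-t+ts(e^\zeta)$, whose real part is positive on the convex strip $\mathcal S=\{0<\im\zeta<\pi\}$. Integration along segments shows that $H$ is injective. Also,
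\begin{equation}\label{eq:im}
\im H(\theta)=\arg\theta-t\,\im\theta\int\frac{\omega(\tau)\,d\tau}{|\theta-\tau|^2}<\arg\theta .
\end{equation}

Suppose $\theta_n\in\mathbb C^+$, $H(\theta_n)\in\mathcal S$ and $\psi(\theta_n)\to z\in\mathbb C^+\cup(b^-,b)$. The sequence $\theta_n$ is bounded because $\psi(\theta)\sim\theta$ at infinity. It has no limit point in $(1/\ell,\ell)$, for otherwise Fatou's lemma and \eqref{eq:im} would give $\im H(\theta_n)/\im\theta_n\to-\infty$ along a subsequence. It has no other real limit point, by the mapping properties of $\psi$. All its limit points thus lie in $\mathbb C^+$.

It follows that $H(\mathbb C^+)\cap\mathcal S$ is closed in $\mathcal S$. This set is open and contains $H(iy)$ for large $y$, so it equals $\mathcal S$. We may therefore define
\[
\chi(z)=H^{-1}(\log z)\in\mathbb C^+\qquad(z\in\mathbb C^+).
\]
The same argument puts $\log x$ in $H(\mathbb C^+)$ for $x\in(b^-,b)$. Hence $\chi$ extends analytically across $(b^-,b)$ with values in $\mathbb C^+$.

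Near infinity, and near each real point outside $[b^-,b]$, the function $\psi$ has a real analytic local inverse that sends $z\in\mathbb C^+$ to some $\theta\in\mathbb C^+$. There $H(\theta)$ is a logarithm of $z$ with imaginary part in $(-\pi,\pi)$, so $\theta=\chi(z)$. Thus $\chi$ extends across these real points with values in $\mathbb R\setminus[1/\ell,\ell]$.

\paragraph{The measure.}
By \eqref{eq:im}, the number $z/\chi(z)=e^{tg(\chi(z))}$ has argument in $(-\pi,0)$ for $z\in\mathbb C^+$. It tends to $1$ at infinity. Hence
\[
G(z)=\frac1{z-z/\chi(z)}=\frac{e^{-tg(\chi(z))}}{\chi(z)-1}
\]
maps $\mathbb C^+$ to the lower half-plane and satisfies $zG(z)\to1$. It is therefore the Cauchy transform of a probability measure $\mu_{\ell,t}$, for which $T=1/(\chi-1)$.

The function $G$ is real and analytic on $\mathbb R\setminus[b^-,b]$, and it stays bounded when the endpoints are approached from outside. So the measure is carried by $(b^-,b)$. Its density there is $-\im T(x)/(\pi x)$, which is continuous and positive. Since $zT(z)\to1$, the mean is $1$.

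Finally, $T(\psi(\theta))=1/(\theta-1)$ gives $\theta_c=\ell$, and on $(\ell,\infty)$ it gives $\rho=\psi$ and $a=1-t+ts$. The variance is $\lim h=tR/2$. \qed

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor}}\label{app:main}

\paragraph{Upper bound.}
By \eqref{eq:hh} and Lemma \ref{lem:sum}, $\phi(\lambda^*)\le b_X+b_Y-2$, which is the stated bound. For the two-point laws $M_2=\bar b$, so the bound equals $\lambda^+$. It is attained because $\lambda^*\ge\lambda^+$.

\paragraph{Lower bound.}
Put $\ell=\lambda^*$. If $\ell=1$, then $a_X=a_Y=1$ on $(1,\infty)$, and $b_X=b_Y=1$ by \eqref{eq:sum}. Let $\ell>1$. For $\theta>\ell$, equation \eqref{eq:res} gives $a_Xa_Y\ge s_\ell^2$, hence $a_X+a_Y\ge2s_\ell$. By \eqref{eq:sum} and \eqref{eq:logB},
\[
\log\sqrt{b_Xb_Y}=\int_1^\infty\Bigl(1-\frac{a_X+a_Y}2\Bigr)\frac{d\theta}\theta
\le\log\ell+\int_\ell^\infty(1-s_\ell)\frac{d\theta}\theta=\log B(\ell).
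\]
Equality forces $a_X=a_Y=0$ almost everywhere on $(1,\ell)$ and $a_X=a_Y=s_\ell$ almost everywhere on $(\ell,\infty)$. By Lemma \ref{lem:sum}, both laws are then $\mu_{\ell,1}$ and both norms are $B(\ell)$. Conversely, this noise has $\res(\theta)=\min(\theta,\ell)$ by \eqref{eq:res}. The theorem is proved.

\paragraph{Failure of the test.}
If $\sqrt{b_Xb_Y}>B(\lambda^+)$, then $\lambda^*>\lambda^+$, and Proposition \ref{prop:zone} gives the first claim of the corollary. If $\bar\theta_c>1$, the integral condition and \eqref{eq:a} give $a_Xa_Y\to0$ as $\theta\downarrow\bar\theta_c$, so $\res(\theta)\to\bar\theta_c$. Thus, whether or not $\bar\theta_c>1$, the supremum of $\res$ over detectable values is $\lambda^*$. Part 1 of the proposition gives the second claim.

\paragraph{Sharpness of $b^*$.}
Let $1<t\le2$ and define $\ell$ by $t\phi(\ell)=2v$. Let $\mu$ be the free multiplicative convolution of $\mu_{\ell,t/2}$ with itself. This is a compactly supported law on $[0,\infty)$ with mean one, whose $S$-transform is the product of those of the factors \citep{Voi}. Take both spectra to be quantiles of $\mu$, rescaled to have trace $m$, so that $b=x_+$.

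We have $\rho(\theta)=\theta e^{tg(\theta)}$ for large $\theta$, so the variance is $v$. By analyticity the formula holds for all $\theta>\max(\theta_c,\ell)$, and there $a=1-t+ts_\ell$ must be positive. This expression vanishes at a unique point $\theta_t>\ell$, so $\theta_c\ge\theta_t$. Part 3 of Lemma \ref{lem:sum} then gives $\theta_c=\theta_t$. For $\theta\ge\theta_c$,
\[
\phi(\res(\theta))=\frac{\phi(\ell)}{1-s_\ell^2}(1-a^2)=2v\,\frac{2-t+ts_\ell}{1+s_\ell}<2v=\phi(\lambda^+).
\]
Hence $\res<\lambda^+$ everywhere, and Proposition \ref{prop:zone} gives $\Pr(\text{reject})\to0$ for every fixed $P$. Finally, $a=0$ on $(1,\ell)$ and $a\le s_\ell$ beyond. By \eqref{eq:sum} we have $b\ge B(\ell)$, and $B(\ell)\to b^*(v)$ as $t\downarrow1$. \qed

\subsection{Proof of Theorem \ref{th:est}}\label{app:est}

\paragraph{Delocalization.}
Let $\theta\ne\theta_c$, $p_i=\langle u,\hat u_i\rangle^2$ and $p_*=\max_{i\ge2}p_i$. We claim that
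\begin{equation}\label{eq:deloc}
p_1\to a(\theta),\qquad p_*\to0 .
\end{equation}
The first limit is in Lemma \ref{lem:one}. For the second, by weak convergence and \eqref{eq:inter}, it suffices to show that $\nu_\theta$ has no atom in $[0,b]$.

Lemma \ref{lem:one} excludes the point $b$. For $x\le b^-$ we have $\re T(x+iy)\le0$. For $b^-<x<b$, the function $\im T(x+iy)$ has a nonzero limit as $y\downarrow0$. In both cases the denominator of \eqref{eq:nu} stays away from zero. Also $yG(x+iy)\to0$, because $\mu$ has no atoms. This proves \eqref{eq:deloc}.

\paragraph{Lower bound for all estimators.}
Let $1\le\kappa<\kappa^*$. Since $\kappa(\theta)=\theta$ on $[1,\theta_c]$, we can choose $\theta\ne\theta_c$ with $\kappa(\theta)>\kappa$.

Diagonalize the matrix obtained for $u=e_1$ as $VLV^t$, and put $x=V^te_1$. By invariance of Haar measure, the pair $(\hat\Sigma,u)$ with uniform $u$ has the law of
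\[
(OLO^t,\ u_\sigma),\qquad u_\sigma=O\diag(\sigma)x .
\]
Here $O$ is Haar, $\sigma$ is uniform on $\{\pm1\}^m$, and $O$, $\sigma$ and $(L,x)$ are independent. As $u$ and $-u$ give the same $P$, we fix $\sigma_1=1$.

Condition on $O$, $L$, $x$ and any randomization, so that $F$ is fixed. Let $\mathcal A$ be the set of $\sigma$ with loss at most $\kappa$. Suppose it has probability at least $\delta>0$, and put
\[
d(\sigma)=\min_{\sigma'\in\mathcal A}\sum_ip_i1_{\sigma_i\ne\sigma_i'}=\tfrac14\min_{\sigma'\in\mathcal A}\|u_\sigma-u_{\sigma'}\|^2 .
\]
The Efron--Stein inequality gives $\operatorname{Var}d\le\frac14\sum_{i\ge2}p_i^2\le p_*/4$. Since $d$ vanishes on $\mathcal A$, we have $\delta(\mathrm Ed)^2\le p_*/4$.

Flipping the signs $2,\dots,m$ one at a time moves $\sum\sigma_ip_i$ from $1$ to $2p_1-1$, in steps of at most $2p_*$. Some $\sigma^0$ therefore satisfies $|\sum\sigma^0_ip_i|\le(2p_1-1)_++p_*$. Both $\sigma$ and the entrywise product $\sigma\sigma^0$ are uniform, so $d(\sigma)+d(\sigma\sigma^0)\le\sqrt{p_*/\delta}$ for some $\sigma$. The nearest points of $\mathcal A$ yield two directions $u',u''$, each with loss at most $\kappa$, such that
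\[
|\langle u',u''\rangle|\le(2p_1-1)_++p_*+4(p_*/\delta)^{1/4}.
\]
The corresponding perturbations satisfy
\[
\cond(P'^{-1}P'')\le\cond(F^{-1}P')\cond(F^{-1}P'')\le\kappa^2 .
\]
By Lemma \ref{lem:plane}, $\phi(\theta)(1-\langle u',u''\rangle^2)\le\phi(\kappa)$. By \eqref{eq:deloc}, this contradicts $\kappa(\theta)>\kappa$ with probability tending to one. The probability of success is thus at most $\delta+o(1)$ for every $\delta$, which proves part 1.

\paragraph{An optimal estimator.}
We use the analogue of the single-spike shrinker of \citet{DG}. Let $\kappa>\kappa^*\ge\theta_c$ and pick $\theta_0\in(\theta_c,\kappa)$. If $\hat\lambda_1\le\rho(\theta_0)$, take $F=\I_m$. Otherwise take $F=\I_m+(\eta-1)\hat u_1\hat u_1^t$, with the $\eta$ of part 2 of Lemma \ref{lem:plane} evaluated at $\tilde\theta=\rho^{-1}(\hat\lambda_1)$ and $a(\tilde\theta)$.

The first case has vanishing probability unless $\theta\le\theta_0$, and then its loss is $\theta<\kappa$. The second has vanishing probability unless $\theta\ge\theta_0$, and then its loss tends to $\kappa(\theta)<\kappa$. The estimator is equivariant, so $u$ plays no role. This proves part 2.

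\paragraph{The most favourable noise.}
We have $\phi(\kappa(\theta))\le4h(\theta)\le4(b-1)$. Put $\ell=\kappa^*$, which exceeds $1$ by \eqref{eq:sum} because $b>1$. For $\theta>\ell$, the definition of $\kappa^*$ gives $2a-1\ge s_\ell$. Hence
\[
\log b\le\log\ell+\frac12\int_\ell^\infty(1-s_\ell)\frac{d\theta}\theta=\frac12\log\bigl(\ell B(\ell)\bigr).
\]
Equality forces, almost everywhere, $a=0$ on $(1,\ell)$ and $a=(1+s_\ell)/2$ beyond, that is, $\mu=\mu_{\ell,1/2}$. Conversely, this law has $\kappa(\theta)=\min(\theta,\ell)$ and $b^2=\ell B(\ell)$. Finally, $q\arctan(1/q)<1$ gives $\ell B(\ell)<e^2(\ell+1)^2/4$, so $\kappa^*>2b/e-1$. \qed

\paragraph{Proof of Remark \ref{rem}.}
An equivariant $F(\hat\Sigma)$ commutes with every reflection $\I_m-2\hat u_i\hat u_i^t$, so it is diagonal in the basis $(\hat u_i)$. It is thus within $o_p(1)$ in norm of $\I_m+(\theta-1)\tilde u\tilde u^t$, where its leading eigenvector $\tilde u$ is one of the $\hat u_i$. By \eqref{eq:deloc} and the argument for \eqref{eq:gram}, $\langle\tilde u_X,\tilde u_Y\rangle^2\le a_Xa_Y+o_p(1)$. Lemma \ref{lem:plane} gives the claim. \qed

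\subsection{Proof of Proposition \ref{prop:ts}}\label{app:ts}

The matrix $W$ is invariant by rotation. By Szeg\H{o}'s theorem, the spectral distribution of the temporal covariance matrix tends to the law of $f$, and its norm tends to $\max f$. Two classical results then apply almost surely. The spectral distribution of $W$ tends to the law $\mu$ with
\[
z=\frac1{G(z)}+\Bigl\langle\frac f{1-cfG(z)}\Bigr\rangle
\]
\citep{SB}, and $\|W\|$ tends to the right end of its support \citep{BS}. So Assumption \ref{ass} holds conditionally on the spectra, with $b=x_+$.

At $z=\rho(\theta)$ we have $z-1/G=K$ and $G=w/K$. With $x=cw$ small and $\tau_j=\langle f^j\rangle$, the equation becomes
\begin{equation}\label{eq:K}
\Bigl\langle\frac f{K-xf}\Bigr\rangle=1,\qquad\text{so that}\qquad K=1+\tau_2x+(\tau_3-\tau_2^2)x^2+O(x^3).
\end{equation}

1. For an AR(1) series with coefficient $\gamma$, we have $1/f(y)=\beta\pm\sqrt{\beta^2-1}\cos y$, where $\beta=(1+\gamma^2)/(1-\gamma^2)$. The average in \eqref{eq:K} is $(K^2-2\beta Kx+x^2)^{-1/2}$. Therefore
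\begin{equation}\label{eq:AR}
K=\beta x+Q,\qquad Q=\sqrt{1+(\beta^2-1)x^2}\ge1 ,
\end{equation}
first for small $x$ and then, by analyticity, for all $\theta>\theta_c$. Since
\[
\frac{dK}{dx}=\beta+\frac{(\beta^2-1)x}Q<\beta Q+\beta^2x=\beta K,
\]
equation \eqref{eq:a} gives $h<c\beta$, which is the variance of $\mu$. By \eqref{eq:hh}, $\res(\theta)<\lambda^+$ for detectable $\theta$.

If $\theta_c>1$, part 3 of Lemma \ref{lem:sum} gives $\phi(\theta_c)=h(\theta_c+)\le c\beta<\phi(\lambda^+)$. Hence $\res<\lambda^+$ on $[1,\bar\theta_c]$ as well, and Proposition \ref{prop:zone} applies.

2. By \eqref{eq:K}, $h=c\tau_2+c^2(2\tau_3-3\tau_2^2)w+O(w^2)$. Then \eqref{eq:hh} gives
\[
\phi(\res(\theta))=\phi(\lambda^+)+\bigl[(c_X^2+c_Y^2)(2\tau_3-3\tau_2^2)-c_Xc_Y\tau_2^2\bigr]w+O(w^2).
\]
The bracket is at least $(c_X^2+c_Y^2)(2\tau_3-\frac72\tau_2^2)>0$. Thus $\res(\theta)>\lambda^+$ for all large $\theta$, and Proposition \ref{prop:zone} applies again.

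By \eqref{eq:K} and \eqref{eq:AR}, an AR(1) density $f_0$ has $\langle f_0^2\rangle=\beta$ and $\langle f_0^3\rangle=(3\beta^2-1)/2$. For $f=(1+f_0)/2$ we get $\tau_2=(3+\beta)/4$ and $\tau_3=(7+6\beta+3\beta^2)/16$. Hence
\[
64\bigl(\tau_3-\tfrac74\tau_2^2\bigr)=(\beta-5)(5\beta+7),
\]
which is positive exactly when $\gamma^2>2/3$. \qed

\end{document}
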